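\documentclass[final,12pt,times]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\biboptions{authoryear}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\X{\mathcal{X}}
\def\KL{\mathcal{KL}}
\def\eb{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\journal{}

\begin{document}
\begin{frontmatter}

\title{On the largest sampling period allowed by a continuous-time stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the admissible sampling period of a nonlinear control loop scales, in the worst case, with the robustness margin $\mu$ of its continuous-time limit. The model is known, the whole state is sampled, the feedback is locally Lipschitz and the initial states are bounded. For every smooth input-affine plant, with any number of inputs, a zero-order-hold controller preserves asymptotic stability under all aperiodic sampling sequences with periods below $c\mu^{1/4}$. The controller is not told the periods in advance, and $c$ does not depend on the stability properties of the loop. Emulation, by contrast, may require periods of order $\mu$. The exponent $1/4$ is optimal over this class of plants among all controllers. The optimal exponent is $1$ for Lipschitz plants, $1/2$ for general smooth plants, and $1/(2d+2)$ for smooth plants actuated through $d$ integrators. When the robust continuous-time estimate is exponential, the controller can be taken static, though possibly discontinuous.
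\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A digital controller for a nonlinear plant is usually derived either from an approximate discrete-time (DT) model \citep{NTK99,VCH21} or from a continuous-time (CT) feedback. The CT feedback may simply be sampled and held, which is called emulation \citep{NTC09,P20}, or it may first be redesigned \citep{NG05,MN07,GWN08}. \citet{VH22} connect the two routes. Under Lipschitz and consistency assumptions, they show that a period-dependent law is locally or semiglobally exponentially stabilizing under all sufficiently fast nonuniform sampling exactly when its CT limit has the corresponding property.

Such results leave open how fast the sampling has to be. If the CT loop tolerates relative errors of size $\mu$ in its vector field, emulation tolerates periods of order $\mu$, and a lightly damped oscillator shows that it can do no better. For input-affine plants, trajectory-based redesign reduces the error over one period $T$ to $O(T^3)$, which corresponds to periods of order $\mu^{1/2}$. Going further with one input value per step requires Lie-bracket conditions \citep{GWN08}, and these already fail in the example of \citet{VH22}. Multirate redesign can match more terms \citep{MN07}. These redesigns differentiate the feedback and need the sampling instants in advance. We know of no result that identifies the period attainable by the best controller.

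The purpose of this paper is to determine that period in the worst case, up to a constant factor. For state feedback, a known model and bounded initial states, it is of order $\mu^{1/p}$, where $p$ is as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Class of plants & $p$\\
\hline
locally Lipschitz & $1$\\
smooth & $2$\\
smooth and input-affine & $4$\\
smooth and actuated through $d$ integrators & $2d+2$\\
\hline
\end{tabular}
\end{center}
Sufficiency holds for every locally Lipschitz feedback and for nonuniform sampling that is not known in advance. For input-affine plants it needs no controllability, rank or commutativity condition. Necessity is shown by a family of plants in each class, and holds against all controllers, including those that choose their own sampling instants subject to a dwell time. Thus emulation has the best exponent under the regularity assumed by \citet{VH22}, but not for smooth plants. Also, knowledge of the current period, which their control laws use, does not improve the worst-case exponent.

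The main step shows that a held input can make the plant follow the CT loop up to a relative disturbance of order $\tau^p$, where $\tau$ bounds the periods. Two known ideas enter. Matching iterated integrals of the input underlies multirate redesign and the numerical schemes of \citet{GK01}; see \citet{V10} for related estimates of reachable sets. Cancelling an error after it has been committed is the principle of sigma-delta modulation \citep{DD03}. We combine them so that the instants are needed only after they occur. The obstruction is the sign-definite second variation along singular extremals \citep{KKM67}. The same mechanism obstructs local controllability \citep{BM18} and limits the order of splitting methods \citep{BBM24}.

\textbf{Notation}: $|\cdot|$ is the Euclidean norm, $\B_M$ is the closed ball of radius $M$ about the origin, and $\eb_i$ are the standard basis vectors. Smooth means $C^\infty$, and the class $\KL$ is as in \citet{K02}. As in \citet{VH22}, $\Phi(\tau)$ is the set of sequences $\{T_i\}_{i\ge0}$ with all $T_i\in(0,\tau)$. We write $u\wedge v:=uv^\top-vu^\top$, and $b*v$ denotes the concatenation of two signals defined on adjacent intervals.

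\section{Problem statement}
\label{sec:problem}

Consider a plant and a CT closed loop
\begin{align}
\dot x&=f(x,u),\qquad x\in\R^n,\ u\in\R^m, \label{eq:plant}\\
\dot x&=f(x,u_c(x))=:h(x). \label{eq:ct}
\end{align}
The following assumption is in force throughout.

\begin{assumption}
The maps $f$ and $u_c$ are locally Lipschitz, $f(0,0)=0$ and $u_c(0)=0$.
\end{assumption}

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+T_k$. We put $x_k:=x(t_k)$ and $t_\infty:=\sum_kT_k\le\infty$. The input equals $u_k$ on $[t_k,t_{k+1})$. We denote by $F^e(x,u,T)$ the state of \eqref{eq:plant} at time $T$ from $x$ under the constant input $u$, and by $H^e(x,T)$ the flow of \eqref{eq:ct}. A controller is \emph{causal} if it computes $u_k$ from $x_0,\dots,x_k$ and $t_0,\dots,t_k$. It may use the model and a bound $\tau$ on the periods, but it does not know $T_k$.

\begin{definition}
\label{def:margin}
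Let $\X\subset\B_M$. The loop \eqref{eq:ct} has margin $\mu\in(0,1]$ on $\X$, with bound $\beta\in\KL$, if every locally absolutely continuous curve $z$ with $z(0)\in\X$ and
\[
|\dot z-h(z)|\le\mu|h(z)|\quad\text{a.e.}
\]
satisfies $|z(t)|\le\min\{M,\beta(|z(0)|,t)\}$ on its interval of definition. The bound is exponential if $\beta(r,t)=Kre^{-\lambda t}$ with $K,\lambda>0$.
\end{definition}

A Lyapunov function gives a margin proportional to its decay rate. Indeed, let $V$ be $C^1$, with $c_1|x|^2\le V(x)\le c_2|x|^2$ and $|\nabla V(x)|\le c_3|x|$. Suppose that
\begin{equation}
\nabla V(x)h(x)\le-2\lambda V(x),\qquad |h(x)|\le L|x|\qquad\text{on }\{V\le2\}. \label{eq:lyap}
\end{equation}
For $\mu=\min\{1,\lambda c_1/(c_3L)\}$, the curves in Definition~\ref{def:margin} satisfy $\dot V\le-\lambda V$ on this set. Hence the loop has margin $\mu$ on $\{V\le1\}$, with $M=c_1^{-1/2}$ and an exponential bound.

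\begin{definition}
\label{def:index}
The plant \eqref{eq:plant} has index $p$ in each of the following cases.
\begin{enumerate}
\itemsep0em
\item[(L)] $p=1$, with no further condition.
\item[(S)] $p=2$, and $f$ is smooth.
\item[(A)] $p=4$, and $f(x,u)=f_0(x)+G(x)u$ with $f_0,G$ smooth.
\item[(D)] $p=2d+2$ with $d\ge1$, and the plant has depth $d$. This means that $x=(\zeta,y_1,\dots,y_d)$ with $y_i\in\R^m$, and
\begin{equation}
\dot\zeta=\varphi(\zeta,y_1),\qquad \dot y_i=y_{i+1}\ \ (i<d),\qquad \dot y_d=\alpha(x)+\Theta(x)u, \label{eq:depth}
\end{equation}
where $\varphi,\alpha,\Theta$ are smooth and $\Theta(x)$ is invertible for all $x$.
\end{enumerate}
We regard (S) as depth $d=0$, with $\zeta=x$, $y_1=u$ and $\varphi=f$.
\end{definition}

A plant may fall under several cases, and any of them can be used. We call a constant \emph{structural} if it depends only on $n,m,p,M$, a Lipschitz constant of $u_c$ on $\B_{M+1}$, and bounds for the plant on compact sets. These bounds concern the Lipschitz constant of $f$ in case (L), finitely many derivatives of $f$ in the other cases, and also $\Theta^{-1}$ in case (D). Structural constants do not depend on $\mu$ or $\beta$.

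Our problem is to find the largest $\tau$ for which a margin $\mu$ guarantees stabilizability under every $\{T_i\}\in\Phi(\tau)$.

\section{Main results}
\label{sec:main}

The first result relates the sampled-data system to its CT limit. It assumes no stability.

\begin{theorem}[Proof in Section~\ref{pf:transfer}]
\label{th:transfer}
Let the plant have index $p$ and let $M>0$. There are structural constants $C,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, some causal controller has the following property. For every $x_0\in\B_M$ and $\{T_i\}\in\Phi(\tau)$ there is a locally Lipschitz curve $z$ with $z(0)=x_0$ and
\begin{align}
|\dot z-h(z)|&\le C\tau^p|h(z)|\quad\text{a.e.}, \label{eq:defect}\\
|x-z|&\le C\tau^2|h(z)|, \label{eq:ripple}\\
|u-u_c(x)|&\le C\tau|x|. \label{eq:cons}
\end{align}
These estimates hold on $[0,t_\infty)$, or else until a time at which $|z|>M$.
\end{theorem}

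By \eqref{eq:cons}, the CT limit of the controller is $u_c$. The ripple \eqref{eq:ripple} does not accumulate over time. Only the disturbance \eqref{eq:defect} uses up the margin, and this gives our main result.

\begin{theorem}[Proof in Section~\ref{pf:suff}]
\label{th:suff}
Let the plant have index $p$ and let $M>0$. There are structural constants $c,C>0$ such that the following holds whenever \eqref{eq:ct} has margin $\mu$ on $\X\subset\B_M$ with bound $\beta$, and
\[
0<\tau\le c\,\mu^{1/p}.
\]
\begin{enumerate}[i)]
\itemsep0em
\item Some causal controller satisfies \eqref{eq:cons} and yields
\begin{equation}
|x(t)|\le(1+C\tau^2)\,\beta(|x_0|,t) \label{eq:stab}
\end{equation}
for all $x_0\in\X$, $\{T_i\}\in\Phi(\tau)$ and $t\in[0,t_\infty)$.
\item If $\beta$ is exponential, then \eqref{eq:stab} is also achieved by a static law $u_k=U(x_k)$ with $|U(x)-u_c(x)|\le C\tau|x|$. The map $U$ depends on $\tau$ and may be discontinuous.
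\end{enumerate}
\end{theorem}

Item ii) says that emulation itself tolerates periods of order $\mu^{1/p}$, after a suitable change of size $O(\tau|x|)$ in the feedback.

To show that the exponents are optimal, consider for $d\ge0$ and $\lambda\in(0,1]$ the single-input polynomial plant of depth $d$
\begin{equation}
\dot\zeta_1=\zeta_2+(y_1^2-\lambda)\zeta_1,\qquad
\dot\zeta_2=-\zeta_1+(y_1^2-\lambda)\zeta_2,\qquad
y_1^{(d)}=u-\zeta_1. \label{eq:family}
\end{equation}
For $d\ge1$ it is input-affine. For $d=0$, $y_1$ just abbreviates $u-\zeta_1$ here. Define
\[
\omega_d:=\min_{\deg P\le d}\int_0^1\Big(\frac{s^{d+1}}{(d+1)!}-P(s)\Big)^2ds,
\]
so that $\omega_0=1/12$ and $\omega_1=1/720$.

\begin{theorem}[Proof in Section~\ref{pf:sharp}]
\label{th:sharp}
Let $d\ge0$ and $p=2d+2$. There are a linear feedback $u_c$, an ellipsoid $\X$ and constants $M,c>0$, all independent of $\lambda$, such that the following holds for each $\epsilon>0$ and all sufficiently small $\lambda$.
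\begin{enumerate}[i)]
\itemsep0em
\item The CT loop of \eqref{eq:family} has margin $c\lambda$ on $\X$, with an exponential bound.
\item From some $x_0\in\X$, no piecewise constant input makes the state converge to the origin if all its pieces have length at least
\begin{equation}
\big((1+\epsilon)\,2\lambda/\omega_d\big)^{1/p}. \label{eq:threshold}
\end{equation}
\end{enumerate}
If $d=0$ and $y_1^2$ is replaced by $|y_1|$, the same holds with $(1+\epsilon)2\pi\lambda$ in place of \eqref{eq:threshold}.
\end{theorem}

The structural constants of these families are uniform in $\lambda$. Hence the exponent in Theorem~\ref{th:suff} cannot be improved in any case of Definition~\ref{def:index}. Case (A) is covered by $d=1$, and case (L) by the last sentence of the theorem.

An individual plant may of course allow longer periods. For instance, if $\zeta$ is absent from \eqref{eq:depth}, our proof gives $\dot z=h(z)$ exactly. The next result shows, however, that $p$ has a meaning beyond the family \eqref{eq:family}: it is the exact order of multirate matching along nondegenerate singular extremals with varying input. We write $\varphi_y$ for $\partial\varphi/\partial y_1$.

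\begin{theorem}[Proof in Section~\ref{pf:match}]
\label{th:match}
Let the sampling period be a known constant $T$.
\begin{enumerate}[i)]
\itemsep0em
\item In cases (S), (A) and (D) there are an integer $N=N(m,p)$ and structural constants $C,\tau_0>0$ with the following property. For $T\le\tau_0$ and $x_0\in\B_M$, some values $u_0,\dots,u_{N-1}$ within $CT|x_0|$ of $u_c(x_0)$ give
\[
|x_N-H^e(x_0,NT)|\le CT^{p+1}|h(x_0)|.
\]
\item Let $m=1$, let the plant have depth $d\ge0$, and put $p=2d+2$. Let $x^*(t)=H^e(x_0,t)$, and suppose that $u^*=u_c(x^*)$ is $C^1$ with $\dot u^*(0)\ne0$. Suppose that some row vector $\psi(t)$ satisfies
\begin{equation}
\dot\psi=-\psi\varphi_\zeta,\qquad \psi\varphi_y=0,\qquad \psi\varphi_{yy}>0 \label{eq:singular}
\end{equation}
along $(x^*,u^*)$ for small $t\ge0$. Then there are $c,\epsilon>0$ such that
\[
|x_N-H^e(x_0,NT)|\ge cNT^{p+1}
\]
for all $N,T$ with $NT\le\epsilon$ and all $u_0,\dots,u_{N-1}$ within $\epsilon$ of $u_c(x_0)$.
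\end{enumerate}
\end{theorem}

The plant has trajectories satisfying \eqref{eq:singular} as soon as $\varphi_y$ and $\varphi_{yy}$ are linearly independent at some point. To obtain one, choose $\psi$ with $\psi\varphi_y=0<\psi\varphi_{yy}$ there, and solve $\psi\varphi_y=0$ for $y_1$ by the implicit function theorem. Then integrate the equations of $(\zeta,\psi)$ and recover the remaining variables by differentiation. For $d=1$, this independence means that $G$, $[f_0,G]$ and $[G,[f_0,G]]$ are linearly independent.

\section{Example}
\label{sec:example}

We first recall why emulation is limited to periods of order $\mu$, even for linear plants. Take $\dot x_1=x_2$, $\dot x_2=u$ and $u_c=-x_1-2\lambda x_2$, with $\lambda\le1/2$. The function $V=x_1^2+2\lambda x_1x_2+x_2^2$ satisfies $\dot V=-2\lambda V$, so \eqref{eq:lyap} gives a margin proportional to $\lambda$. Under emulation with period $T$, the transition matrix has determinant $1-2\lambda T+T^2/2$. Asymptotic stability therefore requires $T<4\lambda$.

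Next we find the exact asymptotic limit for \eqref{eq:family} with $d=1$. Write $y=y_1$. Section~\ref{pf:sharp} allows the choice $u_c=\zeta_1-y$ and $\X=\{|\zeta|^2+3y^2\le1\}$. Let $T^\star(\lambda)$ be the supremum of the constant periods for which every state of $\X$ can be driven asymptotically to the origin. We claim that
\begin{equation}
T^\star(\lambda)=(1+o(1))\,(1440\,\lambda)^{1/4}\qquad\text{as }\lambda\to0. \label{eq:1440}
\end{equation}
The upper estimate is Theorem~\ref{th:sharp}. For the lower one, fix $\epsilon\in(0,1)$, let $T^4=(1-\epsilon)1440\lambda$, and use
\[
U(x,T)=\zeta_1+\tfrac{5}{12}T\zeta_2-y/T.
\]
Put $r=|\zeta|$. As long as $r\le2$ and $|y|\le1$, we have $|\dot\zeta|=O(r)$ and, for $s\in[0,T]$,
\[
y(t_k+s)=\Big(1-\frac sT\Big)y(t_k)+\frac{5Ts}{12}\zeta_2(t_k)-\int_0^s\big(\zeta_1(t_k+s')-\zeta_1(t_k)\big)ds'.
\]
Hence $|y|\le|y(0)|+O(T^2)$ on the first interval, and $y=O(T^2r)$ from $t_1$ on. For $k\ge1$, the integral then equals $s^2\zeta_2(t_k)/2+O(T^3r)$. Taking $s=T$ gives $y(t_k)=-T^2\zeta_2(t_k)/12+O(T^3r)$ for $k\ge2$. For these $k$,
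\begin{gather*}
y(t_k+s)=-\tfrac12\big(s^2-Ts+\tfrac16T^2\big)\zeta_2(t_k)+O(T^3r),\\
\int_{t_k}^{t_{k+1}}y^2\,dt=\frac{T^5\zeta_2(t_k)^2}{720}+O(T^6r^2).
\end{gather*}
The vector $\zeta$ rotates at unit angular speed and $\frac{d}{dt}\log r=y^2-\lambda$. Over the $\lceil2\pi/T\rceil$ periods following $t_k$, $k\ge2$, the change in $\log r$ is therefore
\[
2\pi\big(r(t_k)^2T^4/1440-\lambda\big)+O(T^5).
\]
Since $r(t_2)\le1+O(T)$, this is at most $-\pi\epsilon\lambda$ in each successive revolution when $\lambda$ is small. So the bounds $r\le2$ and $|y|\le1$ persist, and $r$ and $y$ tend to zero. This proves \eqref{eq:1440}.

\section{Conclusions}
\label{sec:conclusions}

For state feedback with a known model and bounded initial states, a CT margin $\mu$ allows sampling periods of order $\mu^{1/p}$, and in the worst case no more. For smooth input-affine plants $p=4$, whether the sampling is periodic or aperiodic and unknown in advance. Except in \eqref{eq:1440}, the constants have not been optimized. The static law of Theorem~\ref{th:suff} comes from an existence argument, and we have not determined the best exponent for static laws that are Lipschitz uniformly in $\tau$.

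\section{Proofs}
\label{sec:proofs}

The letters $c,C$ denote positive constants that may change from line to line. They are structural in Sections~\ref{pf:transfer} and~\ref{pf:suff}.

\subsection{Proof of Theorem~\ref{th:transfer}}
\label{pf:transfer}

Let $\gamma(x,u):=\alpha(x)+\Theta(x)u$ in case (D), and $\gamma(x,u):=u$ otherwise. Let $\kappa(x,\cdot)$ be the inverse of $\gamma(x,\cdot)$, and put
\[
g(x,\nu):=f(x,\kappa(x,\nu)),\qquad \nu_c(x):=\gamma(x,u_c(x)).
\]
Thus $h(x)=g(x,\nu_c(x))$, and in case (D) the last equation of \eqref{eq:depth} reads $\dot y_d=\nu$. Fix a closed ball $\mathcal N$ containing the unit neighbourhood of $\nu_c(\B_{M+1})$, and a closed ball $\mathcal U\supset\kappa(\B_{M+1}\times\mathcal N)$. Let $L\ge1$ be a Lipschitz constant of $h,u_c,\nu_c$ on $\B_{M+1}$, of $g,\kappa$ on $\B_{M+1}\times\mathcal N$, and of $f,\gamma$ on $\B_{M+1}\times\mathcal U$.

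In case (L), use emulation and take $z=x$. If $x_k\in\B_M$, $a=|h(x_k)|$ and $\tau$ is small, then $|x-x_k|\le2\tau a$ and $|h(x)|\ge a/2$ on $[t_k,t_{k+1})$. Hence $|u-u_c(x)|\le4L\tau|h(x)|$, which gives \eqref{eq:defect}--\eqref{eq:cons}.

The other cases need three lemmas. For a bounded measurable signal $b$ on a bounded interval, with values in $\R^m$, define
\[
A(b):=\iint_{s<t}b(s)\wedge b(t)\,ds\,dt .
\]
Let $\Sigma(b)$ be the list of moments $\int t^ib(t)\,dt$, $0\le i\le p-2$, followed in case (A) by the skew-symmetric matrix $A(b)$. Two signals on the same interval are \emph{matched} if they have the same $\Sigma$. Fubini's theorem gives
\begin{align}
A(b*v)&=A(b)+A(v)+\Big(\int b\Big)\wedge\Big(\int v\Big), \label{eq:chen}\\
A(b+e)-A(b)&=\int E\wedge(2b+e)\qquad\text{if }\int e=0, \label{eq:area}
\end{align}
where $E$ is the primitive of $e$ that vanishes at both endpoints. Matched signals remain matched after an increasing affine change of time or a common scaling. They also remain matched when the same constant is added to both. In case (A) this follows from \eqref{eq:area}, because $\int E=-\int te=0$.

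\begin{lemma}
\label{lem:end}
Let $\Lambda>0$, $0<\Delta\le1$ and $0\le a\le L(M+1)$. Let $b,\tilde b$ be matched $\mathcal N$-valued signals on $[t',t'']$, with $t''-t'\le3\Delta$, both within $\Lambda\Delta a$ of a constant $\bar b\in\mathcal N$. Suppose that the solutions of $\dot\xi=g(\xi,b)$ and $\dot{\tilde\xi}=g(\tilde\xi,\tilde b)$ start at the same state and stay in $\B_{M+1}$. Then
\[
|\tilde\xi(t'')-\xi(t'')|\le C\Delta^{p+1}a,
\]
where $C$ depends only on $\Lambda$ and the structural data.
\end{lemma}

\begin{proof}
\emph{Case (A).} Put $X_0=f_0+G\bar b$, $b^0=1$, and $X_i=G\eb_i$, $b^i=(b-\bar b)_i$ for $1\le i\le m$. Starting from the identity map $Y$, iterate the formula
\[
Y(\xi(t))=Y(\xi(t'))+\sum_{i=0}^m\int_{t'}^tb^i(s)\,(X_iY)(\xi(s))\,ds .
\]
The terms of this Chen--Fliess expansion are indexed by words in $0,\dots,m$. Give the letter $0$ weight $1$ and the other letters weight $2$. Stop expanding a term when its weight reaches $5$ or more. Do the same for $\tilde\xi$.

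A word of weight at most $4$ contributes an iterated integral of the $b^i$, times a coefficient common to both expansions. There are three possibilities.
\begin{itemize}
\itemsep0em
\item With no nonzero letter, the integral does not depend on the input.
\item With one nonzero letter $i$, there are at most two zeros, and the integral is $\int P b^i$ for a polynomial $P$ of degree at most $2$.
\item With two nonzero letters, there is no zero, and the integral is $\iint_{s<t}b^i(s)b^l(t)$. Its symmetric part in $(i,l)$ is determined by $\int(b-\bar b)$, and its skew part by $A(b-\bar b)$.
\end{itemize}
All these terms agree for matched inputs. A remainder containing a nonzero letter is $O(\Delta^5a)$, since $a$ is bounded. The remainders of the word $00000$ differ by at most $C\Delta^5\sup|\tilde\xi-\xi|$, which is $O(\Delta^5a)$ by Gronwall's inequality.

\emph{Depth $d\ge0$.} Let $\eta=\tilde y_1-y_1$. Then $\eta^{(d)}=\tilde b-b$, and the derivatives of $\eta$ of order below $d$ vanish at $t'$. The moments of $\tilde b-b$ vanish up to order $2d$. Those of order below $d$ give $\tilde y_i(t'')=y_i(t'')$ for $1\le i\le d$. Integrating by parts $d$ times, the others give
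\begin{equation}
\int t^i\eta(t)\,dt=0,\qquad0\le i\le d. \label{eq:orth}
\end{equation}
We have $|\eta|\le C\Delta^{d+1}a$, and hence $|\tilde\zeta-\zeta|\le C\Delta^{d+2}a$. Let $\Psi$ be the transition matrix of $\varphi_\zeta(\zeta,y_1)$. Taylor's formula and variation of constants give
\[
\tilde\zeta(t'')-\zeta(t'')=\int\Gamma\eta\,dt+O(\Delta^{2d+3}a^2),\qquad
\Gamma(t):=\Psi(t'',t)\,\varphi_y(\zeta(t),y_1(t)).
\]
Put $y_{d+1}:=b$. By induction, $\Gamma^{(i)}=\Psi(t'',t)Q_i(\zeta,y_1,\dots,y_{i+1})$ a.e.\ for $i\le d$, with $Q_i$ smooth, and $\Gamma^{(i)}$ is absolutely continuous for $i<d$. Thus $\Gamma^{(d)}$ is within $C\Delta$ of a constant, and $\Gamma$ is within $C\Delta^{d+1}$ of a polynomial of degree at most $d$. By \eqref{eq:orth}, $|\int\Gamma\eta|\le C\Delta^{2d+3}a$. Finally, $2d+3=p+1$.
\end{proof}

\begin{lemma}
\label{lem:corr}
There is $C_1=C_1(m,p)$ with the following property. Let $b$ be measurable on $[0,1]$ with $|b|\le1$. For every list $\varrho=(\varrho_0,\dots,\varrho_{p-2},S)$ with $|\varrho|\le1$, where the skew-symmetric matrix $S$ is present only in case (A), there is a smooth $e$ with compact support in $(0,1)$ such that
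\[
\Sigma(b+e)=\Sigma(b)+\varrho,\qquad |e|\le C_1,\qquad|\dot e|\le C_1 .
\]
Moreover, $e$ depends continuously on $\varrho$ in the supremum norm.
\end{lemma}

\begin{proof}
Fix smooth scalar functions $\chi_i$, compactly supported in $(0,1)$, such that $\int t^l\chi_i$ equals $1$ for $l=i$ and $0$ otherwise, for $0\le i,l\le p-2$. Then $e^0=\sum_i\varrho_i\chi_i$ has the required moments. Only case (A) with $m\ge2$ needs more.

For $1\le i<l\le m$, fix smooth scalar functions $\vartheta_{il}$ with disjoint compact supports in $(0,1)$ and $\int(\vartheta_{il}''')^2=1/2$. For $K_0>0$ and a skew-symmetric matrix $Z$, put
\[
e^1=\sum_{i<l}\big(K_0\,\vartheta_{il}'''\,\eb_i+Z_{il}\,\vartheta_{il}''''\,\eb_l\big).
\]
The moments of $e^1$ of order at most $2$ vanish. Its primitive $E^1$ satisfies
\[
\int E^1\wedge e^1=K_0\sum_{i<l}Z_{il}\int\big(\vartheta_{il}''\vartheta_{il}''''-(\vartheta_{il}''')^2\big)\,dt\ \eb_i\wedge\eb_l=-K_0Z .
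\]
By \eqref{eq:area},
\[
A(b+e^0+e^1)-A(b)=S^0+K_0S^1+\mathcal LZ-K_0Z,
\]
where $S^0=A(b+e^0)-A(b)$ and $K_0S^1+\mathcal LZ=2\int E^1\wedge(b+e^0)$. The matrices $S^0,S^1$ and the linear map $\mathcal L$ do not depend on $K_0$ or $Z$. They are continuous in $\varrho$, and their norms are at most some $C_0(m)>0$. Take $K_0=2C_0$ and
\[
Z=(K_0I-\mathcal L)^{-1}(S^0+K_0S^1-S).
\]
Then $Z$ is uniformly bounded and continuous in $\varrho$, and $e=e^0+e^1$ is as required.
\end{proof}

The last lemma compares a planned input with its sampled version over a short time.

\begin{lemma}
\label{lem:frame}
There is a structural $\Delta_0>0$ such that the following holds for $\Delta\le\Delta_0$ and $N\ge1$. Let $\bar z\in\B_M$, $a=|h(\bar z)|>0$ and $\sigma=2L\Delta a$. Let $s$ be a sampling instant, and suppose that
\begin{equation}
|x(s)-\bar z|\le\Delta a,\qquad |e|\le C_1\sigma,\qquad|\dot e|\le C_1\sigma/\Delta. \label{eq:hyp}
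\end{equation}
On $[s,s+2\Delta]$, put $v(t)=\nu_c(H^e(\bar z,t-s))$ and $q=v+e$, and let $\dot\xi=g(\xi,q)$ with $\xi(s)=x(s)$. Apply
\begin{equation}
u_k=\kappa(x_k,q(t_k)) \label{eq:law}
\end{equation}
with periods at most $\Delta/N$, and let $w=\gamma(x,u)$, so that $\dot x=g(x,w)$. Then, for $t\le s+2\Delta$ and as long as \eqref{eq:law} is applied,
\begin{align}
&|x-\bar z|\le5\Delta a,\qquad|\xi-\bar z|\le5\Delta a,\qquad|u-u_c(\bar z)|\le C\Delta a, \label{eq:fa}\\
&|v-\nu_c(\bar z)|\le\sigma(t-s)/\Delta,\qquad|w-q|\le(2+C_1)\sigma/N, \label{eq:fb}\\
&|x-\xi|\le C\Delta^2a,\qquad|x-H^e(\bar z,t-s)|\le2|x(s)-\bar z|+C\Delta^2a. \label{eq:fc}
\end{align}
\end{lemma}

\begin{proof}
Since $a\le LM$, all states and inputs below lie in $\B_{M+1}$, $\mathcal N$ and $\mathcal U$ when $\Delta_0$ is small. The speed of $H^e(\bar z,\cdot)$ is at most $e^{2L\Delta}a\le2a$. Hence $v$ is $\sigma/\Delta$-Lipschitz, $q$ is $(1+C_1)\sigma/\Delta$-Lipschitz, and $|q-\nu_c(\bar z)|\le(2+C_1)\sigma$.

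As long as $|x-\bar z|\le6\Delta a$, we obtain $|u-u_c(\bar z)|\le C\Delta a$, and so $|\dot x|\le a+C\Delta a\le2a$. This gives $|x-\bar z|\le5\Delta a$, so the bound $6\Delta a$ is never reached. The same argument applies to $\xi$, and \eqref{eq:fa} follows.

On each hold interval, $w$ has Lipschitz constant $2La=\sigma/\Delta$, and $w(t_k)=q(t_k)$. This proves \eqref{eq:fb}. The inputs $w,q,v$ generate $x$, $\xi$ and $H^e(\bar z,\cdot)$, respectively, and differ by at most $C\sigma$. Gronwall's inequality gives \eqref{eq:fc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer} in cases (S), (A) and (D)]
If $h(x_0)=0$, hold $u_c(x_0)$ and take $z=x\equiv x_0$. Assume now that $h(x_0)\ne0$. Put $\Delta=N\tau$, where $N=N(m,p)$ is fixed in Step 2. Then $\tau_0$ is chosen so that $\Delta$ is as small as required.

\emph{Step 1: the controller.} Let $s_0=0$, and let $s_{j+1}$ be the first sampling instant not earlier than $s_j+\Delta$. We call $[s_j,s_{j+1})$ frame $j$. Its length $\ell_j$ lies in $[\Delta,2\Delta)$. If $t_\infty<\infty$, the last frame is never completed.

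At time $s_j$ the controller has a point $z_j$ and a correction $e_j$ supported in $[s_j,s_j+\Delta]$. Initially $z_0=x_0$ and $e_0=0$. During frame $j$ it applies \eqref{eq:law} with $(s,\bar z,e)=(s_j,z_j,e_j)$. We attach the subscript $j$ to the objects $a,\sigma,v,q,\xi,w$ of Lemma~\ref{lem:frame}, and regard $q_j,w_j$ as signals on frame $j$ when they are the first factor of a concatenation. At time $s_{j+1}$ the controller sets
\[
z_{j+1}:=\xi_j(s_{j+1})
\]
and chooses $e_{j+1}$ so that
\begin{equation}
w_j*(v_{j+1}+e_{j+1})\ \text{ and }\ q_j*v_{j+1}\ \text{ are matched on }[s_j,s_{j+1}+\Delta]. \label{eq:matched}
\end{equation}
These operations use only the model and the samples and instants already observed, so the controller is causal. If $z_{j+1}\notin\B_M$, the construction stops and the later inputs are irrelevant.

\emph{Step 2: the corrections remain bounded.} We show by induction that $a_j>0$ and that \eqref{eq:hyp} holds in each frame. This is clear for $j=0$. Assume it for a completed frame $j$, with $z_{j+1}\in\B_M$. By \eqref{eq:fa}, $|a_{j+1}-a_j|\le5L\Delta a_j$, so $a_{j+1}/a_j\in[1/2,2]$. By \eqref{eq:fc},
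\begin{equation}
|x(s_{j+1})-z_{j+1}|\le C\Delta^2a_{j+1}\le\Delta a_{j+1}, \label{eq:close}
\end{equation}
with $C$ independent of $j$.

Take $s_{j+1}$ as the origin and $\Delta$ as the unit of time. Subtract $\nu_c(z_{j+1})$ from the inputs and divide them by $\sigma_{j+1}$. Put $R=2(5+C_1)$. In these units, \eqref{eq:fa} and \eqref{eq:fb} give
\[
|q_j|\le R,\qquad|w_j-q_j|\le R/N
\]
on frame $j$, which is contained in $[-2,0]$. Also $|v_{j+1}|\le1$ on $[0,1]$. By \eqref{eq:chen}, condition \eqref{eq:matched} reads $\Sigma(v_{j+1}+e_{j+1})=\Sigma(v_{j+1})+\varrho$ on $[0,1]$, where
\begin{gather*}
\varrho_i=\int t^i(q_j-w_j)\,dt,\\
S=A(q_j)-A(w_j)+\varrho_0\wedge\int_0^1v_{j+1}-\Big(\int w_j\Big)\wedge\varrho_0 .
\end{gather*}
Thus $|\varrho|\le C_2R^2/N$ for some $C_2=C_2(p)$. Fix an integer $N\ge C_2R^2$. Lemma~\ref{lem:corr} then provides $e_{j+1}$. In the original units it satisfies \eqref{eq:hyp}, which completes the induction.

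\emph{Step 3: the points $z_j$ follow the CT flow.} For a completed frame put $\delta_j:=z_{j+1}-H^e(z_j,\ell_j)$. Then $\delta_0=0$. Apply the two inputs in \eqref{eq:matched} from the state $x(s_j)$. The first generates $x$ followed by $\xi_{j+1}$. The second generates $\xi_j$ followed by the CT trajectory from $z_{j+1}$. Both inputs are within $C\Delta a_{j+1}$ of $\nu_c(z_{j+1})$. Lemma~\ref{lem:end} gives
\[
|\xi_{j+1}(s_{j+1}+\Delta)-H^e(z_{j+1},\Delta)|\le C\Delta^{p+1}a_{j+1}.
\]
During the rest of frame $j+1$, both curves have the input $v_{j+1}$. By Gronwall's inequality,
\begin{equation}
|\delta_j|\le C\Delta^{p+1}a_j\qquad\text{for every completed frame }j. \label{eq:delta}
\end{equation}

\emph{Step 4: the curve $z$.} On frame $j$ define
\[
z(t):=H^e(z_j,t-s_j)+\frac{t-s_j}{\ell_j}\,\delta_j ,
\]
omitting the last term if the frame is never completed. This curve is continuous and $z(s_j)=z_j$. Both $z(t)$ and $x(t)$ are within $5\Delta a_j$ of $z_j$. Hence $a_j\le2|h(z(t))|$ and $a_j\le2|h(x(t))|\le2L|x(t)|$. Since $|\dot z-h(z)|\le(\Delta^{-1}+L)|\delta_j|$, estimate \eqref{eq:defect} follows from \eqref{eq:delta}. Estimate \eqref{eq:ripple} follows from \eqref{eq:fc}, \eqref{eq:close} and \eqref{eq:delta}. Estimate \eqref{eq:cons} follows from \eqref{eq:fa}.
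\end{proof}

\subsection{Proof of Theorem~\ref{th:suff}}
\label{pf:suff}

\emph{i).} With the constants of Theorem~\ref{th:transfer}, take $c=\min\{\tau_0,C^{-1/p}\}$. By \eqref{eq:defect}, Definition~\ref{def:margin} applies to $z$. So $z$ never leaves $\B_M$, and the estimates hold on $[0,t_\infty)$. Then \eqref{eq:ripple} gives $|x|\le(1+CL\tau^2)|z|$, which implies \eqref{eq:stab}. The construction also keeps $x$ in $\B_{M+1}$.

\emph{ii).} We use a controlled invariant set, in the manner of \citet{B72}. Let $\beta(r,t)=Kre^{-\lambda t}$ and $K'=(1+C\tau^2)K$. Let $\mathcal S$ be the closure of the set of triples
\[
\big(x_k,\ K'|x_0|e^{-\lambda t_k},\ u_k\big)
\]
generated by the controller of i), over all $x_0\in\X$, $\{T_i\}\in\Phi(\tau)$ and $k\ge0$. This set is compact. Every $(x,r,u)\in\mathcal S$ has the following properties:
\begin{enumerate}[a)]
\itemsep0em
\item $|x|\le r$ and $|u-u_c(x)|\le C\tau|x|$;
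\item for each $T\in(0,\tau)$, $F^e(x,u,T)$ exists, lies in $\B_{M+1}$, and satisfies $(F^e(x,u,T),e^{-\lambda T}r,u')\in\mathcal S$ for some $u'$.
\end{enumerate}
For generated triples, a) follows from i), and b) holds because $u_k$ does not depend on $T_k$. Both properties pass to the closure, by continuous dependence of solutions and by compactness.

For $x$ in the projection of $\mathcal S$ onto the first factor, let $W(x)$ be the least $r$ such that $(x,r,u)\in\mathcal S$ for some $u$. Let $U(x)$ be the lexicographically least such $u$. Elsewhere put $U=u_c$. On the projection, a) and b) give
\[
|x|\le W(x),\qquad W\big(F^e(x,U(x),T)\big)\le e^{-\lambda T}W(x)\quad\text{for all }T\in(0,\tau).
\]
Also $W(x_0)\le K'|x_0|$ on $\X$. By induction over the hold intervals, $|x(t)|\le K'|x_0|e^{-\lambda t}$ on $[0,t_\infty)$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}
\label{pf:sharp}

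\emph{i).} Let $y=(y_1,\dots,y_d)$. Choose $u_c=\zeta_1+K_yy$ so that the resulting linear equation for $y$ is exponentially stable. Choose $P>0$ with $\frac{d}{dt}y^\top Py=-6|y|^2$, and put $V=|\zeta|^2+y^\top Py$. On $\{V\le2\}$,
\[
\dot V\le-2\lambda|\zeta|^2+4y_1^2-6|y|^2\le-2\lambda V
\]
whenever $\lambda\|P\|\le1$. For $d=0$, take $u_c=\zeta_1$ and $V=|\zeta|^2$, so that $\dot V=-2\lambda V$ for both versions of the plant. By \eqref{eq:lyap}, item i) holds with $\X=\{V\le1\}$.

\emph{ii).} Let $T$ be the number \eqref{eq:threshold}, so that $\lambda$ is a fixed multiple of $T^p$. Start from a state with $|\zeta|=1$ and all other state components zero. By subdividing the pieces of the input, we may assume that their lengths $T_k$ lie in $[T,2T)$. We may also assume that the solution exists for all time, since otherwise it does not converge. Write $\zeta=r(\cos\theta,-\sin\theta)$. Then
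\[
\dot\theta=1,\qquad\frac{d}{dt}\log r=y_1^2-\lambda .
\]
Let $r_k,\theta_k$ be the values at $t_k$, and let $J_k=\int_{t_k}^{t_{k+1}}y_1^2\,dt$. We claim that
\begin{equation}
J_k\ge\min\{1,r_k^2\}\,T_kT^p\,(\omega_d\sin^2\theta_k-CT), \label{eq:Jk}
\end{equation}
with $C$ independent of the input.

If $J_k>T^3$, this is clear, because $\omega_d\le1/3$ and $p\ge2$. Otherwise $r=r_k(1+O(T^3))$ on the interval, and so
\[
\zeta_1(t_k+s)=r_k\cos\theta_k-s\,r_k\sin\theta_k+O(r_kT^2).
\]
The input is constant there. Integrating $y_1^{(d)}=u-\zeta_1$ a total of $d$ times gives
\[
y_1(t_k+s)=P_k(s)+r_k\sin\theta_k\,\frac{s^{d+1}}{(d+1)!}+O(r_kT^{d+2})
\]
for some polynomial $P_k$ of degree at most $d$. By the definition of $\omega_d$ and the triangle inequality in $L^2$,
\[
\sqrt{J_k}\ge r_kT_k^{(p+1)/2}\big(\sqrt{\omega_d}\,|\sin\theta_k|-CT\big).
\]
This implies \eqref{eq:Jk}.

Suppose that $r_k\ge1$, and let $t_l$ be the first sampling instant not earlier than $t_k+2\pi$. On $[t_k,t_l]$ we have $r\ge1-O(\lambda)$. Also $\sum_{i=k}^{l-1}T_i\sin^2\theta_i=\pi+O(T)$. Summing \eqref{eq:Jk},
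\[
\log(r_l/r_k)\ge\pi\omega_dT^p-2\pi\lambda-CT^{p+1}=2\pi\epsilon\lambda-CT^{p+1}>0
\]
for small $\lambda$. Thus $r\ge1$ at arbitrarily large times.

For the Lipschitz version, take $T=(1+\epsilon)2\pi\lambda$ and $J_k=\int_{t_k}^{t_{k+1}}|y_1|\,dt$. If $J_k\le T^2$, then $r=r_k(1+O(T^2))$, and the same expansion of $\zeta_1$ holds. Since $\min_b\int_0^1|s-b|\,ds=1/4$, we obtain
\[
J_k\ge\min\{1,r_k\}\,T_kT\,\big(\tfrac14|\sin\theta_k|-CT\big).
\]
This also holds when $J_k>T^2$. Over one revolution $\sum T_i|\sin\theta_i|=4+O(T)$. Hence $r_k\ge1$ implies $\log(r_l/r_k)\ge T-2\pi\lambda-CT^2>0$. \qed

\subsection{Proof of Theorem~\ref{th:match}}
\label{pf:match}

\emph{i).} The case $h(x_0)=0$ is trivial. Otherwise, use Lemma~\ref{lem:frame} on $[0,\Delta]$ with $\Delta=NT$ and $\bar z=x_0$. Take $\Delta$ as the unit of time, subtract $\nu_c(x_0)$ from the inputs and divide them by $\sigma$. For $|\varrho|\le1$, let $e$ be given by Lemma~\ref{lem:corr} with $b=v$, and let $q_\varrho,w_\varrho$ be the resulting signals.

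The map $\varrho\mapsto\Sigma(q_\varrho)-\Sigma(w_\varrho)$ is continuous. By \eqref{eq:fb}, its norm is at most $C(m,p)/N$, and we choose $N$ so that this is at most $1$. Brouwer's theorem gives a fixed point $\varrho$. There,
\[
\Sigma(w_\varrho)=\Sigma(q_\varrho)-\varrho=\Sigma(v).
\]
The claim follows from Lemma~\ref{lem:end} and \eqref{eq:fa}.

\emph{ii).} Put $\eta=y_1-y_1^*$ and $\delta=\zeta-\zeta^*$. For small $\epsilon$, both $(x,u)$ and $(x^*,u^*)$ remain within $O(\epsilon)$ of $(x_0,u_c(x_0))$ on $[0,NT]$. By \eqref{eq:singular}, Taylor's formula and Young's inequality,
\[
\frac{d}{dt}(\psi\delta)=\tfrac12\psi\varphi_{yy}\,\eta^2+O\big(|\eta|^3+|\eta||\delta|+|\delta|^2\big)\ge c\eta^2-C|\delta|^2 .
\]
The inequalities of Gronwall and Cauchy--Schwarz give $|\delta(t)|^2\le C\epsilon\int_0^t\eta^2$. Hence, for small $\epsilon$,
\begin{equation}
|\delta(NT)|\ge c\int_0^{NT}\eta^2\,dt. \label{eq:coercive}
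\end{equation}
Inside a hold interval, $\eta^{(d)}=\gamma(x,u)-\gamma(x^*,u^*)$ with $u$ constant. Therefore
\[
\eta^{(d+1)}=-\gamma_u(x^*,u^*)\,\dot u^*+O(\epsilon).
\]
For small $\epsilon$, this function has constant sign and is bounded away from zero. Fix a smooth $\chi\ge0$, not identically zero, with compact support in $(0,1)$. Integrating by parts $d+1$ times,
\[
cT\le\Big|\int_{t_k}^{t_{k+1}}\eta^{(d+1)}(t)\,\chi\Big(\frac{t-t_k}{T}\Big)dt\Big|
\le CT^{-d-1/2}\Big(\int_{t_k}^{t_{k+1}}\eta^2\,dt\Big)^{1/2}.
\]
Each of the $N$ intervals thus contributes at least $cT^{2d+3}=cT^{p+1}$ to the integral in \eqref{eq:coercive}. \qed

\begin{thebibliography}{99}

\bibitem[Beauchard et al.(2024)]{BBM24}
Beauchard, K., Busnot Laurent, A., Marbach, F., 2024. Control theory and splitting methods. arXiv:2407.02127.

\bibitem[Beauchard and Marbach(2018)]{BM18}
Beauchard, K., Marbach, F., 2018. Quadratic obstructions to small-time local controllability for scalar-input systems. J. Differential Equations 264, 3704--3774.

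\bibitem[Bertsekas(1972)]{B72}
Bertsekas, D.P., 1972. Infinite-time reachability of state-space regions by using feedback control. IEEE Trans. Automat. Control 17, 604--613.

\bibitem[Daubechies and DeVore(2003)]{DD03}
Daubechies, I., DeVore, R., 2003. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. Ann. of Math. 158, 679--710.

\bibitem[Gr\"une and Kloeden(2001)]{GK01}
Gr\"une, L., Kloeden, P.E., 2001. Higher order numerical schemes for affinely controlled nonlinear systems. Numer. Math. 89, 669--690.

\bibitem[Gr\"une et al.(2008)]{GWN08}
Gr\"une, L., Worthmann, K., Ne\v{s}i\'c, D., 2008. Continuous-time controller redesign for digital implementation: a trajectory based approach. Automatica 44, 225--232.

\bibitem[Kelley et al.(1967)]{KKM67}
Kelley, H.J., Kopp, R.E., Moyer, H.G., 1967. Singular extremals. In: Leitmann, G. (Ed.), Topics in Optimization. Academic Press.

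\bibitem[Khalil(2002)]{K02}
Khalil, H.K., 2002. Nonlinear Systems, 3rd ed. Prentice Hall.

\bibitem[Monaco and Normand-Cyrot(2007)]{MN07}
Monaco, S., Normand-Cyrot, D., 2007. Advanced tools for nonlinear sampled-data systems' analysis and control. Eur. J. Control 13, 221--241.

\bibitem[Ne\v{s}i\'c and Gr\"une(2005)]{NG05}
Ne\v{s}i\'c, D., Gr\"une, L., 2005. Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation. Automatica 41, 1143--1156.

\bibitem[Ne\v{s}i\'c et al.(2009)]{NTC09}
Ne\v{s}i\'c, D., Teel, A.R., Carnevale, D., 2009. Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems. IEEE Trans. Automat. Control 54, 619--624.

\bibitem[Ne\v{s}i\'c et al.(1999)]{NTK99}
Ne\v{s}i\'c, D., Teel, A.R., Kokotovi\'c, P.V., 1999. Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations. Systems Control Lett. 38, 259--270.

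\bibitem[Proskurnikov(2020)]{P20}
Proskurnikov, A.V., 2020. Does sample-time emulation preserve exponential stability? In: Proc. 23rd ACM Int. Conf. on Hybrid Systems: Computation and Control.

\bibitem[Vallarella et al.(2021)]{VCH21}
Vallarella, A.J., Cardone, P., Haimovich, H., 2021. Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models. Automatica 131.

\bibitem[Vallarella and Haimovich(2022)]{VH22}
Vallarella, A.J., Haimovich, H., 2022. On the stability of nonlinear sampled-data systems and their continuous-time limits. arXiv:2202.10549.

\bibitem[Veliov(2010)]{V10}
Veliov, V.M., 2010. On the relationship between continuous- and discrete-time control systems. Cent. Eur. J. Oper. Res. 18, 511--523.

\end{thebibliography}

\end{document}
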